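\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\LTLf}{\ensuremath{\mathrm{LTL}_{f}}}
\newcommand{\TELf}{\ensuremath{\mathrm{TEL}_{f}}}
\newcommand{\prev}{{\bullet}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\wnext}{\widehat{\circ}}
\newcommand{\always}{\square}
\newcommand{\initially}{\mathsf{I}}
\newcommand{\finally}{\mathsf{F}}
\newcommand{\Hd}{\mathit{Hd}}
\newcommand{\Bd}{\mathit{Bd}}
\newcommand{\CF}{\mathit{CF}}
\newcommand{\LF}{\mathit{LF}}
\newcommand{\ES}{\mathit{ES}}
\newcommand{\at}[1]{\mathit{#1}}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1.}}{\qed\par\medskip}

\begin{document}

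\title{A short proof of the Lin-Zhao theorem\\ for finite past-present temporal programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Past-present programs are a fragment of temporal equilibrium logic over finite traces in which rules derive disjunctions of present atoms from conditions on the past and the present.
Cabalar, Di\'eguez, Laferri\`ere and Schaub showed that the temporal stable models of a finite program of this kind are the \LTLf-models of its completion and its loop formulas.
We give a short, self-contained proof of their theorem.
It treats an external support as a rule that is violated once some atoms are deleted from a trace, so that each direction comes down to finding one rule.
Besides persistency, it needs a single structural induction, and it uses no propositional loop theorem.
Their results on tight programs and on unitary cycles follow as corollaries.
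\end{abstract}

\section{Introduction}\label{sec:introduction}

Problems involving action and change are a standard application of \emph{Answer Set Programming} (ASP).
\emph{Temporal Equilibrium Logic}~\cite{survey} (TEL) lets one state them with the operators of \emph{Linear Temporal Logic} (LTL), and both logics have versions for finite traces, \TELf~\cite{telf} and \LTLf~\cite{ltlf}.
A recurring question is when the stable models of a program can be described in the underlying monotonic logic.
In propositional ASP, Clark's completion~\cite{clark} does this for tight programs~\cite{fages}, and Lin and Zhao~\cite{linzhao} covered all finite normal programs by adding \emph{loop formulas}.
Their theorem was later extended to disjunctive programs~\cite{leelif} and to propositional formulas~\cite{fll}.

In the temporal case, loop formulas were given for \emph{splittable} programs by Aguado et al.~\cite{splittable}.
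More recent work encodes a class of tight programs with eager operators into LTL~\cite{eitsol} and translates a definitional fragment of \TELf{} into automata~\cite{simkus}.
Our subject is the class of \emph{past-present} programs of Cabalar, Di\'eguez, Laferri\`ere and Schaub~\cite{cdls}.
Their main result, Theorem~\ref{thm:loops} below, says that temporal completion and temporal loop formulas capture the temporal stable models of any finite past-present program.

The only earlier proof known to us is the one in~\cite[Appendix~A]{cdls}.
On top of persistency and the independence of past formulas from the future, it uses two lemmas proved by structural induction, both involving auxiliary traces and conditions on the occurrences of atoms.
In one direction, it checks twice, by cases on the rules, that a smaller trace is a model: once for the completion and once for the loop formulas.
In the other, it shows that each atom missing from a smaller model depends on a missing atom, selects a strongly connected component, and applies both lemmas through a third trace.

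We prove the same theorem with fewer steps.
The guiding observation is that, in a model of the program, a rule externally supports a set of true atoms exactly when deleting that set violates the rule.
In a stable model, every deletion violates some rule.
This rule is the witness required by the loop formula and, if a single atom was deleted, by the completion, so both case analyses disappear.
Conversely, given a deleted set $U$, we find a set $L\subseteq U$ that is a loop or is empty.
The loop formulas or the completion then supply a rule whose transformed bodies for $L$ and for $U$ are \emph{the same formula}.
This syntactic identity replaces the first lemma of~\cite{cdls}, the occurrence condition in the second, and the third trace.

Several ingredients are inherited.
Looking at the first time point where two traces differ comes from~\cite{cdls}.
Our Lemma~\ref{lem:support}, which we prove directly, is a special case of their Lemma~2, and the transformation it concerns goes back to Ferraris et al.~\cite{fll}.
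Reading external support in terms of deleted atoms is the idea of \emph{unfounded sets}~\cite{saczan,lrs}.
Lee~\cite{lee} connected these with propositional loop formulas and observed that the formula of an arbitrary nonempty set is entailed by that of a loop; see also~\cite{gll}.
Our choice of $L$ is a form of the usual choice of a terminal strongly connected component.

Section~\ref{sec:background} recalls the syntax and semantics of past-present programs.
Sections~\ref{sec:completion}, \ref{sec:loops} and~\ref{sec:unitary} state the results on completion, loop formulas and unitary cycles, and Section~\ref{sec:conclusion} concludes.
All proofs are in Appendix~\ref{sec:proofs}; they depend on no cited result.

\section{Past-present programs and violated rules}\label{sec:background}

The language and its semantics are those of~\cite{cdls}.
\emph{Past formulas} are built from $\bot$ and the atoms of an alphabet $\A$ by means of $\neg$, $\wedge$, $\vee$, the unary operator $\prev$ (previous), and the binary operators $\since$ (since) and $\trigger$ (trigger).
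We abbreviate $\neg\bot$ by $\top$.

A \emph{trace} of length $\lambda\geq 1$ is a sequence $\T=T_0\cdot\ldots\cdot T_{\lambda-1}$ of subsets of $\A$, and its \emph{time points} are $0,\dots,\lambda-1$.
For traces of equal length, $\Ht\leq\T$ means that $H_k\subseteq T_k$ for all $k$, and $\Ht<\T$ means that in addition $\Ht\neq\T$.
An \emph{HT-trace} is a pair $\M=\tuple{\Ht,\T}$ with $\Ht\leq\T$.
Satisfaction at a time point $k$ is given by the following clauses:
\begin{enumerate}
\item $\M,k\not\models\bot$, and $\M,k\models a$ iff $a\in H_k$, for $a\in\A$;
\item $\M,k\models\varphi\wedge\psi$ iff both formulas hold in $\M$ at $k$, and $\M,k\models\varphi\vee\psi$ iff at least one does;
\item $\M,k\models\neg\varphi$ iff $\tuple{\T,\T},k\not\models\varphi$;
\item $\M,k\models\prev\varphi$ iff $k>0$ and $\M,k-1\models\varphi$;
\item $\M,k\models\varphi\since\psi$ iff there is $j\leq k$ such that $\M,j\models\psi$ and $\M,i\models\varphi$ whenever $j<i\leq k$;
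\item $\M,k\models\varphi\trigger\psi$ iff, for each $j\leq k$, either $\M,j\models\psi$ or $\M,i\models\varphi$ for some $i$ with $j<i\leq k$.
\end{enumerate}
We write $\T,k\models\varphi$ for $\tuple{\T,\T},k\models\varphi$, which is ordinary \LTLf{} satisfaction.
In \LTLf{} formulas we also use the classical connectives $\to$, $\leftarrow$ and $\leftrightarrow$, the operators $\always$ (always) and $\wnext$ (weak next), and the constants $\initially$ and $\finally$, true only at the first and at the last time point, respectively.
Thus $\wnext\always\varphi$ holds at $0$ iff $\varphi$ holds at every $k>0$.
We call $\T$ an \emph{\LTLf-model} of a set $\Gamma$, written $\T\models\Gamma$, if all formulas of $\Gamma$ hold in $\T$ at $0$.

\begin{definition}[Past-present program~\cite{cdls}]
\emph{Initial}, \emph{dynamic} and \emph{final} rules have the respective forms
\[
\Hd\leftarrow\Bd,\qquad
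\wnext\always(\Hd\leftarrow\Bd),\qquad
\always(\finally\to(\bot\leftarrow\Bd)).
\]
The head $\Hd$ is a disjunction of atoms.
The body $\Bd$ is any past formula in a dynamic rule, and a conjunction of atoms and negated atoms otherwise.
A \emph{past-present program} $P$ consists of a set $I(P)$ of initial rules, a set $D(P)$ of dynamic rules and a set $F(P)$ of final rules.
\end{definition}

Empty disjunctions stand for $\bot$ and empty conjunctions for $\top$.
We write $\Bd(r)$ for the body of a rule $r$ and $\Hd(r)$ for the set of atoms in its head.
Programs are finite, as in~\cite[Section~1]{cdls}, while the alphabet may be infinite.

To treat all time points alike, we put $P_0=I(P)$ and $P_k=D(P)$ for $k>0$.
An HT-trace $\M=\tuple{\Ht,\T}$ \emph{violates $r$ at $k$} if
\[
r\in P_k,\qquad \M,k\models\Bd(r),\qquad \Hd(r)\cap H_k=\emptyset .
\]
It is a \emph{model} of $P$ if neither $\M$ nor $\tuple{\T,\T}$ violates a rule at any time point, and $\T,\lambda-1\not\models\Bd(r)$ for all $r\in F(P)$.
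In other words, $\M$ is a model of $P$ iff $\T\models P$ and $\M$ violates no rule.
A trace $\T$ is a \emph{temporal stable model} (TS-model) of $P$ if $\tuple{\T,\T}$ is a model of $P$ and no $\tuple{\Ht,\T}$ with $\Ht<\T$ is.
That is, $\T\models P$ and every $\tuple{\Ht,\T}$ with $\Ht<\T$ violates some rule.

As a running example, let $Q$ be the program
\begin{align}
&\at{fuel}\leftarrow \label{r1}\\
\wnext\always(&\at{spark}\vee\at{idle}\leftarrow\ ) \label{r2}\\
\wnext\always(&\at{heat}\leftarrow\at{spark}\vee\at{fire}) \label{r3}\\
\wnext\always(&\at{fire}\leftarrow\at{heat}\wedge(\top\since\at{fuel})). \label{r4}
\end{align}
Heat comes from a spark or from a fire, and it causes a fire once fuel has been supplied.
The TS-models of $Q$ of length $2$ are $\{\at{fuel}\}\cdot\{\at{idle}\}$ and $\{\at{fuel}\}\cdot\{\at{spark},\at{heat},\at{fire}\}$.

\section{Temporal completion}\label{sec:completion}

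We call an atom \emph{exposed} in a past formula if it has an occurrence outside the scope of every $\neg$ and every $\prev$.
These are the positive, present and non-negated occurrences of~\cite{cdls}.
The \emph{dependency graph} $G(\Pi)$ of a set of rules $\Pi$ has vertex set $\A$, and an edge $(a,b)$ whenever $a\in\Hd(r)$ and $b$ is exposed in $\Bd(r)$ for some $r\in\Pi$.
A \emph{loop} of $\Pi$ is a nonempty set $L\subseteq\A$ such that, for all $a,b\in L$, some path of positive length in $G(\Pi)$ leads from $a$ to $b$ without leaving $L$.
A program $P$ is \emph{tight} if neither $I(P)$ nor $D(P)$ has a loop.

\begin{definition}[Temporal completion~\cite{cdls}]
Let $\sigma(r,a)$ stand for $\Bd(r)\wedge\bigwedge_{p\in\Hd(r)\setminus\{a\}}\neg p$.
The \emph{completion} $\CF(P)$ consists of $F(P)$, the initial and dynamic rules with empty head, and, for each $a\in\A$, the formula
\[
\always\Big(a\leftrightarrow
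\bigvee_{r\in I(P),\,a\in\Hd(r)}(\initially\wedge\sigma(r,a))\ \vee
\bigvee_{r\in D(P),\,a\in\Hd(r)}(\neg\initially\wedge\sigma(r,a))\Big).
\]
\end{definition}

As in the propositional case, the completion describes the supported models.

\begin{proposition}\label{prop:completion}
We have $\T\models\CF(P)$ iff $\T\models P$ and, for every $k$ and every $a\in T_k$, some $r\in P_k$ satisfies $\T,k\models\Bd(r)$ and $\Hd(r)\cap T_k=\{a\}$.
\end{proposition}

\begin{theorem}[\cite{cdls}]\label{thm:tight}
The TS-models of a finite, tight past-present program $P$ are exactly the \LTLf-models of $\CF(P)$.
\end{theorem}

Program $Q$ is not tight: $I(Q)$ has no loop, but $D(Q)$ has the single loop $\{\at{heat},\at{fire}\}$.
Besides the two TS-models, $\CF(Q)$ has a third model of length~$2$, namely $\{\at{fuel}\}\cdot\{\at{idle},\at{heat},\at{fire}\}$, in which $\at{heat}$ and $\at{fire}$ only support each other.

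\section{Temporal loop formulas}\label{sec:loops}

Loop formulas exclude such models.
They rely on a transformation that unfolds since and trigger by one step and replaces the exposed occurrences of the atoms of a given set by $\bot$.

\begin{definition}[Supporting transformation~\cite{cdls}]\label{def:support}
Let $L\subseteq\A$.
For an atom $a$, let $S_a(L)$ be $\bot$ if $a\in L$ and $a$ otherwise.
For the other past formulas, let
\begin{align*}
S_{\chi}(L)&=\chi\quad\text{if $\chi$ has the form $\bot$, $\neg\varphi$ or $\prev\varphi$},\\
S_{\varphi\wedge\psi}(L)&=S_\varphi(L)\wedge S_\psi(L),\\
S_{\varphi\vee\psi}(L)&=S_\varphi(L)\vee S_\psi(L),\\
S_{\varphi\since\psi}(L)&=S_\psi(L)\vee\big(S_\varphi(L)\wedge\prev(\varphi\since\psi)\big),\\
S_{\varphi\trigger\psi}(L)&=S_\psi(L)\wedge\big(S_\varphi(L)\vee\prev(\varphi\trigger\psi)\big).
\end{align*}
\end{definition}

The recursion stops at $\neg$ and $\prev$, so it tests only exposed atoms for membership in $L$.
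Hence, if $L$ and $U$ contain the same exposed atoms of $\varphi$, we have the syntactic identity
\begin{equation}\label{eq:same}
S_\varphi(L)=S_\varphi(U).
\end{equation}

\begin{definition}[External support and loop formulas~\cite{cdls}]\label{def:lf}
For a set of rules $\Pi$ and $L\subseteq\A$, let
\[
\ES_\Pi(L)=\bigvee_{r\in\Pi,\ \Hd(r)\cap L\neq\emptyset}
\Big(S_{\Bd(r)}(L)\wedge\bigwedge_{a\in\Hd(r)\setminus L}\neg a\Big).
\]
The set $\LF(P)$ consists of $\bigvee_{a\in L}a\to\ES_{I(P)}(L)$ for each loop $L$ of $I(P)$, and $\wnext\always\big(\bigvee_{a\in L}a\to\ES_{D(P)}(L)\big)$ for each loop $L$ of $D(P)$.
\end{definition}

Given $\T$, we say that a rule $r\in P_k$ \emph{supports $L$ at $k$} if it contributes a disjunct to $\ES_{P_k}(L)$ that is true at $k$, that is, if
\[
\Hd(r)\cap L\neq\emptyset,\qquad
\Hd(r)\cap T_k\subseteq L,\qquad
\T,k\models S_{\Bd(r)}(L).
\]
So $\T\models\LF(P)$ says that, for every $k$, each loop of $P_k$ that meets $T_k$ is supported at $k$ by some rule.
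We can now state the main theorem.

\begin{theorem}[\cite{cdls}]\label{thm:loops}
The TS-models of a finite past-present program $P$ are exactly the \LTLf-models of $\CF(P)\cup\LF(P)$.
\end{theorem}

In our example, $\LF(Q)$ is equivalent to $\wnext\always(\at{heat}\vee\at{fire}\to\at{spark})$, which rejects the third model of the completion.
The trace $\{\at{fuel}\}\cdot\{\at{spark},\at{heat},\at{fire}\}$ illustrates how the proof establishes stability.
If we delete $\{\at{heat},\at{fire}\}$ at time~$1$, the loop formula points to rule~\eqref{r3}, which is now violated.
If we delete all three atoms, then $\at{spark}$ depends on no deleted atom, and its completion formula points to the violated rule~\eqref{r2}.

\section{Unitary cycles}\label{sec:unitary}

As in the propositional case~\cite{lee,fll}, the completion can be traded for more loop formulas.
Allowing paths of length $0$ in the definition of a loop amounts to counting every singleton as a loop.
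Let $\LF^{u}(P)$ be the result of Definition~\ref{def:lf} under this convention, so that $\LF(P)\subseteq\LF^{u}(P)$.

\begin{theorem}[\cite{cdls}]\label{thm:unitary}
The TS-models of a finite past-present program $P$ are exactly the \LTLf-models of $P\cup\LF^{u}(P)$.
\end{theorem}

For instance, the singleton $\{\at{spark}\}$ contributes to $\LF^{u}(Q)$ two formulas, equivalent to $\at{spark}\to\bot$ and $\wnext\always(\at{spark}\to\neg\at{idle})$.

\section{Conclusion}\label{sec:conclusion}

We have reproved the three theorems of~\cite{cdls} on finite past-present programs with a single argument.
Deleting atoms from a stable model violates a rule, and that rule supports them.
Conversely, the completion and the loop formulas provide a violated rule for every deletion.
The past operators matter only for persistency and for Lemma~\ref{lem:support}, and the dependency graph is needed only to obtain identity~\eqref{eq:same}.
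The argument does not count time points, so it also covers infinite traces for finite programs without final rules (Remark~\ref{rem:finite}).

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $P$ is a finite past-present program and $\T$ is a trace.

\begin{proofof}{Proposition~\ref{prop:completion}}
At time $k$, the right-hand side of the equivalence for $a$ says that some $r\in P_k$ has $a\in\Hd(r)$, a true body, and no true head atom other than possibly $a$.
So the left-to-right implications express the stated condition on the atoms of $T_k$.
Some right-to-left implication fails iff $\tuple{\T,\T}$ violates a rule with nonempty head.
All other rules of $P$ belong to $\CF(P)$ as they are.
\end{proofof}

The next proposition is the usual persistency property, stated for prefixes.

\begin{proposition}\label{prop:persistency}
Let $\varphi$ be a past formula, and let $\Ht,\Ht'\leq\T$ satisfy $H_j\subseteq H'_j$ for all $j\leq k$.
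If $\tuple{\Ht,\T},k\models\varphi$, then $\tuple{\Ht',\T},k\models\varphi$.
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:persistency}}
We use induction on $\varphi$, for all $k$ at once.
The case of an atom is the hypothesis, and the clauses for $\bot$ and $\neg$ do not involve $\Ht$.
Every other clause is a monotone condition on the satisfaction of the immediate subformulas at time points up to $k$.
\end{proofof}

\begin{lemma}\label{lem:support}
Let $r\in P_k$ and $U\subseteq\A$, and let $\Ht\leq\T$ satisfy $H_k=T_k\setminus U$ and $H_j=T_j$ for all $j<k$.
Then $\tuple{\Ht,\T},k\models\Bd(r)$ iff $\T,k\models S_{\Bd(r)}(U)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:support}}
With $k$ fixed, we show by induction on the subformulas $\chi$ of $\Bd(r)$ that $\tuple{\Ht,\T},k\models\chi$ iff $\T,k\models S_\chi(U)$.
\begin{itemize}
\item If $\chi$ is an atom, both sides say that $\chi\in T_k\setminus U$.
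\item Any formula $\bot$, $\neg\varphi$ or $\prev\varphi$ is left unchanged by $S$ and has the same value at $k$ in $\tuple{\Ht,\T}$ and in $\T$.
For $\prev\varphi$ with $k>0$, this is Proposition~\ref{prop:persistency} at $k-1$, applied in both directions.
Otherwise it holds by definition.
\item For $\wedge$ and $\vee$, apply the induction hypothesis.
\item Since and trigger occur only in dynamic rules, so here $k>0$.
Separating $j=k$ from $j<k$ in clauses~5 and~6 shows that, at $k$ and in any HT-trace,
\[
\varphi\since\psi\ \text{ iff }\ \psi\vee(\varphi\wedge\prev(\varphi\since\psi)),
\qquad
\varphi\trigger\psi\ \text{ iff }\ \psi\wedge(\varphi\vee\prev(\varphi\trigger\psi)).
\]
Apply the induction hypothesis to $\varphi$ and $\psi$, and the second item to the formula starting with $\prev$.
\end{itemize}
This covers all cases of Definition~\ref{def:support}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:loops}}
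\emph{From a violated rule to a support.}
Let $\T$ be a TS-model of $P$, so that $\T\models P$.
Take a time point $k$ and any set $L\subseteq\A$ that meets $T_k$.
Obtain $\Ht$ from $\T$ by replacing $T_k$ with $T_k\setminus L$.
As $\Ht<\T$, the HT-trace $\tuple{\Ht,\T}$ violates some rule $r$ at some time point $j$.
Proposition~\ref{prop:persistency} gives $\T,j\models\Bd(r)$, so $\Hd(r)$ meets $T_j$, although it does not meet $H_j$.
This forces
\[
j=k\qquad\text{and}\qquad\emptyset\neq\Hd(r)\cap T_k\subseteq L .
\]
Lemma~\ref{lem:support} gives $\T,k\models S_{\Bd(r)}(L)$, so $r$ supports $L$ at $k$.
Hence $\T\models\LF(P)$.
For $L=\{a\}$, the same rule has $\T,k\models\Bd(r)$ and $\Hd(r)\cap T_k=\{a\}$.
Hence $\T\models\CF(P)$ by Proposition~\ref{prop:completion}.

\medskip\noindent
\emph{From a support to a violated rule.}
Let $\T\models\CF(P)\cup\LF(P)$.
Then $\T\models P$ by Proposition~\ref{prop:completion}.
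Given $\Ht<\T$, we must find a rule that $\tuple{\Ht,\T}$ violates.
Let $k$ be the first time point with $H_k\neq T_k$, and let $U=T_k\setminus H_k$.
For $a\in U$, let $R(a)\subseteq U$ be the set of atoms reachable from $a$ in $G(P_k)$ by a path of positive length inside $U$.
These sets are finite because $P$ is.
Choose $a\in U$ so that $L=R(a)$ has the least size.
\begin{itemize}
\item If $L=\emptyset$, take from Proposition~\ref{prop:completion} a rule $r\in P_k$ with $\T,k\models\Bd(r)$ and $\Hd(r)\cap T_k=\{a\}$.
Lemma~\ref{lem:support}, applied to $\tuple{\T,\T}$, gives $\T,k\models S_{\Bd(r)}(\emptyset)$.
\item If $L\neq\emptyset$, then each $b\in L$ has $R(b)\subseteq L$, and so $R(b)=L$ by the choice of~$a$.
Thus the paths of positive length from $b$ inside $U$ stay in $L$ and reach all of it.
So $L\subseteq T_k$ is a loop of $P_k$, and $\LF(P)$ gives a rule $r\in P_k$ that supports $L$ at $k$.
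\end{itemize}
In both cases,
\[
\T,k\models S_{\Bd(r)}(L),\qquad \Hd(r)\cap T_k\subseteq U,
\]
and $\Hd(r)$ contains an atom $b\in U$ with $R(b)=L$.
Every atom of $U$ that is exposed in $\Bd(r)$ is a successor of $b$, and so lies in $L$.
As $L\subseteq U$, identity~\eqref{eq:same} shows that $S_{\Bd(r)}(L)$ and $S_{\Bd(r)}(U)$ are the same formula.
Lemma~\ref{lem:support} now gives $\tuple{\Ht,\T},k\models\Bd(r)$.
Moreover, $\Hd(r)$ does not meet $H_k=T_k\setminus U$.
Therefore $\tuple{\Ht,\T}$ violates $r$ at $k$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:tight}}
If $P$ is tight, then $\LF(P)=\emptyset$, and Theorem~\ref{thm:loops} applies.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:unitary}}
The first half of the proof of Theorem~\ref{thm:loops} treats arbitrary sets~$L$, so every TS-model satisfies $P\cup\LF^{u}(P)$.
Conversely, let $\T\models P\cup\LF^{u}(P)$ and $a\in T_k$.
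Some rule $r$ supports $\{a\}$ at $k$, and so $\Hd(r)\cap T_k=\{a\}$.
By Lemma~\ref{lem:support}, $\tuple{\Ht,\T},k\models\Bd(r)$, where $\Ht$ results from deleting $a$ from $T_k$.
By Proposition~\ref{prop:persistency}, $\T,k\models\Bd(r)$.
Hence $\T\models\CF(P)$ by Proposition~\ref{prop:completion}, and $\T$ is a TS-model by Theorem~\ref{thm:loops}.
\end{proofof}

\begin{remark}
Lemma~\ref{lem:support} is stated for the bodies of $P_k$ because the unfolding of trigger fails at time $0$.
There, $\bot\trigger a$ is equivalent to $a$, while $S_{\bot\trigger a}(U)$ is false.
Lemma~2 of~\cite{cdls} needs the same proviso.
The theorems are unaffected, since initial rules contain no temporal operators.
\end{remark}

\begin{remark}\label{rem:finite}
Finiteness of $P$ serves only to keep the formulas and the sets $R(a)$ finite.
It cannot simply be dropped.
The initial rules $a_n\leftarrow a_{n+1}$, for $n\in\mathbb{N}$, have no loop, and the trace of length $1$ with $T_0=\{a_n\mid n\in\mathbb{N}\}$ satisfies their completion without being stable.
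Finiteness of $\lambda$ serves only to interpret final rules.
For finite programs without final rules, the definitions and proofs above therefore apply unchanged to traces indexed by $\mathbb{N}$, with LTL in place of \LTLf.
\end{remark}

\end{document}
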